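\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\HH{\mathcal H}
\def\EE{\mathcal E}
\def\one{\mathbf 1}
\def\dB{\,d\overleftarrow B}
\def\dW{\,dW}
\def\err{\operatorname{err}}
\def\sd{\operatorname{sd}}
\def\pf{\noindent{\bf Proof.}\ }
\def\qed{\hfill$\Box$\medskip}

\title{\bf A Global Maximum Principle and a Relaxation Theorem for Scalar Mean-Field Backward Doubly Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled mean-field backward doubly stochastic differential equations (MF-BDSDEs) with a scalar state are studied when the control domain is not convex and the coefficient $g$ of the backward integral depends on both the control and $Z$. The data are continuously differentiable in the state variables and obey the usual growth and contraction conditions. For a closed control domain, the Young measure limits of trajectories along which $Y$ converges strongly are characterized: they are the measure-valued solutions under which $Z$ and $g$ have the same variance. For an arbitrary Borel control domain, a pointwise maximum principle is derived. It is an inequality of Weierstrass type in the pair $(z,v)$, with an explicit multiplier in place of a second-order adjoint equation. If the running cost is Lipschitz in the $z$ variables, it yields Pontryagin's first-order minimum condition, although the noise is controlled. A linear quadratic problem with two actions illustrates the results, and an example shows that the matrix analogue of the principle fails for two-dimensional states.
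\end{abstract}

\noindent{\bf Keywords.} Mean-field backward doubly stochastic differential equations, nonconvex control domain, maximum principle, Weierstrass condition, Young measures.

\section{Introduction}

A backward doubly stochastic differential equation (BDSDE), in the sense of Pardoux--Peng \cite{PP}, contains a forward It\^o integral with respect to a Brownian motion $W$ and a backward It\^o integral with respect to an independent Brownian motion $B$. Wang--Zhu--Shi \cite{WZS} introduced the controlled mean-field version
\begin{equation}\label{state}
Y_t=\xi+\int_t^T\E'f(s,X_s,X_s')\,ds+\int_t^T\E'g(s,X_s,X_s')\dB_s-\int_t^TZ_s\dW_s ,
\end{equation}
where $X=(Y,Z,v)$, the prime denotes an independent copy, and $\E'$ integrates over that copy. The control $v_t$ takes values in a set $U$ and may depend on the past of $W$ and the future of $B$. One minimizes
\begin{equation}\label{cost}
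J(v)=\E\E'\Big[\int_0^T\ell(t,X_t,X_t')\,dt+h(Y_0,Y_0')\Big].
\end{equation}

For convex $U$, a maximum principle in local form was obtained by Han--Peng--Wu \cite{HPW} and Bahlali--Gherbal \cite{BG} without mean-field terms, in \cite{WZS} for the scalar problem (\ref{state})--(\ref{cost}), and by Song--Wang \cite{SW} for general dependence on the law. Zhang--Shi \cite{ZS} allow a nonconvex $U$, but keep the control out of the diffusion coefficients. For forward stochastic differential equations (SDEs), both restrictions were removed by Peng \cite{Peng}, who used spike variations and a second-order adjoint equation. Mean-field versions are due to Buckdahn--Djehiche--Li \cite{BDL} and, with common noise, Spille--Stannat \cite{SS}. That method meets a difficulty in (\ref{state}). A spike of length $\varepsilon$ in $g$ changes $Z$ by order $\sqrt\varepsilon$, so the expansion of the cost contains terms quadratic in the variation of $Z$, a process which is merely square integrable.

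Another route passes through measure-valued controls; see Bahlali \cite{Ba} and, for doubly stochastic systems, Al-Hussein--Gherbal \cite{AG}. To return to the original problem one has to know which relaxed trajectories are limits of ordinary ones. For SDEs, averaging the diffusion coefficient gives the wrong answer, and martingale measures are needed; see El Karoui--Nguyen--Jeanblanc \cite{ENJ} and Bahlali--Mezerdi--Mezerdi \cite{BMM}.

In this paper we treat both questions for (\ref{state}). As in the control problem of \cite{WZS}, the state $Y$ is scalar. The noises have any dimension, and the data satisfy the differentiability, growth and contraction assumption (H) of Section \ref{sec4}. No second derivatives, and no derivatives in the control, are assumed.

The first result, Theorem \ref{relax}, is a relaxation theorem for closed $U$. When the control oscillates, so does $Z$, and the limit is a Young measure $\nu_t(dz,dv)$. We prove that $(Y,\nu)$ is a limit of ordinary trajectories, with $Y$ converging strongly and $\nu$ generated in the sense of Section \ref{sec2}, if and only if it solves the averaged equation and
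\begin{equation}\label{introbal}
\operatorname{Var}_{\nu_t}(z)=\operatorname{Var}_{\nu_t}(g).
\end{equation}
Thus the two stochastic integrals impose one scalar constraint on the joint oscillations of $(Z,v)$, and no other.

The second result, Theorem \ref{mp}, is a maximum principle for any Borel set $U$. Let $\widehat u$ be optimal. Let $\HH$ be the first-order Hamiltonian, including its mean-field part, and let $G$ be the noise coefficient, both with $Y$ and the independent copy frozen at their optimal values. Then, almost everywhere and for \emph{all} $z$ and $v$,
\begin{multline}\label{intromp}
\HH_t(z,v)-\HH_t(\widehat Z_t,\widehat u_t)-\partial_z\HH_t(\widehat Z_t,\widehat u_t)\cdot(z-\widehat Z_t)\\
+\tfrac12P_t\big(|G_t(z,v)-G_t(\widehat Z_t,\widehat u_t)|^2-|z-\widehat Z_t|^2\big)\ge0 .
\end{multline}
At $z=\widehat Z_t$ this has the form of Peng's inequality. However, $P_t$ is not defined by an adjoint equation. It is the Lagrange multiplier of (\ref{introbal}), and is given by a pointwise formula. If $\ell$ is Lipschitz in $(z,z')$, then $P_t\le0$, and $\widehat u_t$ minimizes the first-order Hamiltonian over all of $U$. The corresponding statement for SDEs with controlled diffusion is false. When the coefficients do not depend on $(z',v')$ and the multiplier is regular, (\ref{intromp}) is also sufficient for first-order stationarity (Theorem \ref{conv}).

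The main step is the construction in Section \ref{sec3}. We take many independent deterministic chattering sequences and switch among them, using both noises, in such a way that the forward and the backward integral cancel. Several ideas are borrowed from elsewhere. Chattering is classical \cite{Wa}. Relation (\ref{introbal}) is an analogue of compensated compactness \cite{Ta}. Describing all Young measures compatible with a differential constraint is the program of Kinderlehrer--Pedregal \cite{KP} and Sz\'ekelyhidi--Wiedemann \cite{SzW}. Our switching function is a periodic form of the pyramids used for scalar gradient inclusions, as in Cellina \cite{Ce}.

Section \ref{sec2} collects notation and two preparatory lemmas. Section \ref{sec3} constructs the oscillations. Sections \ref{sec4} and \ref{sec5} prove the relaxation theorem and the maximum principle. Section \ref{sec6} discusses an LQ problem and shows why the state has to be scalar.

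\section{Preliminaries}\label{sec2}

Let $(\Omega,\F,\PP)$ be the completed canonical space of independent Brownian motions $W$ and $B$ on $[0,T]$, with values in $\R^d$ and $\R^k$. For $a\le b$ let $\F_{a,b}$ be generated by $(W_s)_{s\le a}$, $(B_T-B_s)_{s\ge b}$ and the null sets, and put $\F_t=\F_{t,t}$. A jointly measurable process $\varphi$ is \emph{adapted} if $\varphi_t$ is $\F_t$-measurable for a.e.\ $t$. The subsets of $[0,T]\times\Omega$ with adapted indicator form a $\sigma$-field $\mathcal A$. Unless otherwise stated, ``a.e.'' refers to $dt\otimes\PP$. We write
\[
\|\varphi\|^2=\E\int_0^T|\varphi_t|^2dt,\qquad \|\varphi\|_*^2=\E\sup_{t\le T}|\varphi_t|^2 .
\]
The space $M^2$ consists of the adapted processes with $\|\varphi\|<\infty$, and $S^2$ of the continuous adapted processes with $\|\varphi\|_*<\infty$. On $\Omega^2$ we write $\varphi'=\varphi(\omega')$, and $\E'$ is integration in $\omega'$.

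A process is \emph{simple} if, on each interval $(a,b]$ of some dyadic partition, it is constant in time and $\F_{a,b}$-measurable. Simple processes are dense in $M^2$. To see this, average over $(a,b]$ and condition on $\F_{a,b}$, and note that $\F_{a,b}\uparrow\F_t$ as $(a,b]$ shrinks to $t$.

We call $\eta\in S^2$ an \emph{It\^o process with characteristics} $(\beta,\gamma,z)\in M^2$ if
$\eta_t=\eta_T+\int_t^T\beta\,ds+\int_t^T\gamma\dB-\int_t^Tz\dW$.
For a vector of such processes and $\Phi\in C^2$, It\^o's formula \cite[Lemma 1.3]{PP} reads, with summation over repeated indices,
\begin{align}\label{ito}
\Phi(\eta_t)={}&\Phi(\eta_T)+\int_t^T\Big[\partial_i\Phi(\eta)\beta^i+\tfrac12\partial_{ij}\Phi(\eta)(\gamma^i\cdot\gamma^j-z^i\cdot z^j)\Big]ds\nonumber\\
&+\int_t^T\partial_i\Phi(\eta)\gamma^i\dB-\int_t^T\partial_i\Phi(\eta)z^i\dW .
\end{align}

The existence part of the next lemma is the usual contraction argument \cite{PP,WZS}. We need the estimate in a form which only involves the \emph{sum} of the error terms.

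\begin{lemma}\label{stab}
Let $\xi\in L^2(\F_T)$ and $\alpha<1$. Let $\mathbf F$ and $\mathbf G$ map pairs $(y,z)\in M^2$ into $M^2$, and suppose that their increments satisfy, for a.e.\ $t$,
\[
\E|\Delta\mathbf F_t|^2\le L\,\E(|\Delta y_t|^2+|\Delta z_t|^2),\qquad
\E|\Delta\mathbf G_t|^2\le L\,\E|\Delta y_t|^2+\alpha\,\E|\Delta z_t|^2 .
\]
Define the residual of $(y,z)\in S^2\times M^2$ by
\[
R_t=y_t-\xi-\int_t^T\mathbf F(y,z)\,ds-\int_t^T\mathbf G(y,z)\dB+\int_t^Tz\dW .
\]
Exactly one pair $(Y,Z)$ has zero residual. For every pair $(y,z)$,
\[
\|Y-y\|_*+\|Z-z\|\le C(L,\alpha,T)\,\|R\|_* .
\]
\end{lemma}

\pf Let $\Theta(y,z)=(Y^\circ,Z^\circ)$ solve the BDSDE whose coefficients are the given processes $\mathbf F(y,z)$ and $\mathbf G(y,z)$; see \cite[Theorem 1.1]{PP}. By (\ref{ito}) and the Burkholder--Davis--Gundy inequality, $\Theta$ is Lipschitz from $M^2$ to $S^2\times M^2$. With $\alpha'=(1+\alpha)/2$ and some $c=c(L,\alpha)>0$, It\^o's formula also gives
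\[
\E\int_0^Te^{\lambda t}\big((\lambda-c)|\Delta Y^\circ|^2+|\Delta Z^\circ|^2\big)dt\le\E\int_0^Te^{\lambda t}\big(c|\Delta y|^2+\alpha'|\Delta z|^2\big)dt .
\]
For $\lambda=c+c/\alpha'$, this makes $\Theta$ a contraction in an equivalent norm of $M^2$. Its fixed point $(Y,Z)$ therefore satisfies
\[
\|Y-y\|_*+\|Z-z\|\le C\big(\|Y^\circ-y\|_*+\|Z^\circ-z\|\big).
\]
Now $y_t-Y_t^\circ=R_t-\int_t^T(z-Z^\circ)\dW$, and $W$ is a Brownian motion in the filtration $\mathcal G_t=\F_t\vee\sigma(B)$. Hence $y_t-Y^\circ_t=\E[R_t|\mathcal G_t]$. Doob's inequality and the It\^o isometry give $\|y-Y^\circ\|_*\le2\|R\|_*$ and $\|z-Z^\circ\|\le\|R\|_*$.\qed

Let $K$ be a closed subset of a Euclidean space. A \emph{Young measure on $K$} is an adapted process $\nu$ of probability measures on $K$ with $\E\int_0^T\langle\nu_t,|x|^2\rangle dt<\infty$. We identify a $K$-valued $x\in M^2$ with $\delta_x$.

Fix a countable convergence-determining family of $1$-Lipschitz functions $\varphi:K\to[-1,1]$, and a countable algebra of events $\Lambda$ which generates $\F$ up to null sets. Enumerate all pairs as $(\varphi_j,\Lambda_j)$. With $e^j_t=\langle\nu_t-\widetilde\nu_t,\varphi_j\rangle$, define the distance
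\begin{align*}
\rho(\nu,\widetilde\nu)={}&\Big|\E\int_0^T\langle\nu_t-\widetilde\nu_t,|x|^2\rangle dt\Big|\\
&+\sum_{j\ge1}2^{-j}\Big(\E\sup_t\Big|\int_t^Te^j_s\,ds\Big|+\int_0^T\big|\E[\one_{\Lambda_j}e^j_t]\big|\,dt\Big).
\end{align*}
We say that $x^n$ \emph{generates} $\nu$, and write $x^n\Rightarrow\nu$, if $\rho(x^n,\nu)\to0$. The oscillations are thus averaged both in $t$ for fixed $\omega$ and in $\omega$ for fixed $t$. The second average is needed for the mean-field terms.

For $\kappa\in\{1,2\}$, an \emph{$L^\kappa$-integrand} is a measurable function $\phi(t,\omega,\omega',x,x')$ which is continuous in $(x,x')$ and satisfies $|\phi|^\kappa\le\beta(t,\omega,\omega')+C(|x|^2+|x'|^2)$ with $\beta$ integrable.

\begin{lemma}\label{young}
Let $x^n\Rightarrow\nu$ and let $\phi$ be an $L^\kappa$-integrand.
\begin{enumerate}
\item[(a)] If $\phi$ does not depend on $(\omega',x')$, then
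$\E\sup_t\big|\int_t^T(\phi(s,x^n_s)-\langle\nu_s,\phi(s,\cdot)\rangle)\,ds\big|^\kappa\to0$.
\item[(b)] $\E'\big[\phi(t,x^n_t,x^{n\prime}_t)-\langle\nu'_t,\phi(t,x^n_t,\cdot)\rangle\big]\to0$ in $L^\kappa(dt\otimes\PP)$.
\end{enumerate}
\end{lemma}

\pf We use a basic fact on stable convergence \cite{JM}. Let $\mu^n,\mu$ be finite measures on $S\times K$ with the same marginal on $S$. Suppose that $\mu^n(\Lambda\times\cdot)\to\mu(\Lambda\times\cdot)$ weakly for all $\Lambda$ in a generating algebra. Then $\int\phi\,d\mu^n\to\int\phi\,d\mu$ for every bounded measurable $\phi$ which is continuous on $K$. Note that the hypothesis passes to products of such sequences.

First let $\phi$ be bounded and real. It suffices to argue along subsequences. We may then assume that the hypothesis holds for $dt\,\delta_{x^n_t}(dx)$ for a.e.\ $\omega$, which gives (a). We may also assume that, for a.e.\ $t$, it holds for $\mu^n_t=\PP(d\omega)\delta_{x^n_t}(dx)$ and $\mu_t=\PP(d\omega)\nu_t(dx)$. The second moment at time $t$ of the expression in (b) is
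\[
\iiint\phi(t,e,e')\,\phi(t,e,e'')\,\mu^n_t(de)\,(\mu^n_t-\mu_t)(de')\,(\mu^n_t-\mu_t)(de''),\qquad e=(\omega,x).
\]
The four terms obtained by expanding have the same limit, up to sign, and cancel. This gives (b).

The law of $x^n$ under $dt\otimes\PP$ converges weakly, and so does its second moment to that of the limit. Hence $|x^n|^2$ is uniformly integrable. Truncating a general $\phi$ at a high level therefore changes the expressions in (a) and (b) by an amount which is small in $L^\kappa$, uniformly in $n$.\qed

\section{Cancellation of forward and backward integrals}\label{sec3}

In this section we decide when two oscillating integrands can be realized so that their stochastic integrals cancel. For $\zeta,\chi\in M^2$ with values in $\R^d$ and $\R^k$, put
\[
\mathcal N(\zeta,\chi)=\Big\|\int_\cdot^T\chi\dB-\int_\cdot^T\zeta\dW\Big\|_* .
\]
This is a seminorm, and $\mathcal N(\zeta,\chi)\le C(\|\zeta\|+\|\chi\|)$. We begin with the switching rule. ``Periodic'' on $\R^r$ means $\mathbb Z^r$-periodic.

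\begin{lemma}\label{switch}
For every $r\ge2$ there are a periodic Borel map $\iota:\R^r\to\{1,\dots,r\}$ and a smooth periodic $\Phi:\R^r\to[0,1]$ such that each set $\{\iota=i\}\cap[0,1]^r$ has volume $1/r$, and
\begin{equation}\label{sw}
\one_{\{\iota=i\}}=\frac1r+\partial_i\Phi+\varepsilon_i,\qquad\int_{[0,1]^r}\sum_i\varepsilon_i^2\le r^{-2}.
\end{equation}
\end{lemma}

\pf Let $M(w)=\max_iw_i-\frac1r\sum_iw_i$ and $\Psi(w)=\inf_{j\in\mathbb Z^r}M(w-j)$. Then $\Psi$ is periodic and $0\le\Psi\le1$. Since $M$ is invariant under translations along $(1,\dots,1)$, we may require $j_r=0$. Since $rM(w)\ge\max_iw_i-\min_iw_i$, only finitely many such $j$ matter locally. Hence $\Psi$ is Lipschitz and piecewise affine, and $\partial_i\Psi=\one_{\{\iota=i\}}-1/r$ almost everywhere for a periodic Borel map $\iota$. The volumes equal $1/r$ because $\partial_i\Psi$ has mean zero. Take for $\Phi$ a sufficiently fine mollification of $\Psi$.\qed

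Let $\widetilde K=\R^d\times\R^k\times K$, with points $(\zeta,\chi,x)$. A probability measure on $\widetilde K$ with finite second moment is \emph{balanced} if $\zeta$ and $\chi$ are centered and $|\zeta|^2$ and $|\chi|^2$ have the same mean. This common mean is its \emph{energy}.

\begin{lemma}\label{cell}
Let $\mu$ be balanced, with finite support $A$ and positive energy. Let $(a,b]\subset[0,T]$ and $r\ge2$. There are adapted $A$-valued processes $\widetilde x^n=(\zeta^n,\chi^n,x^n)$ on $(a,b]$ such that, for all $\varphi:A\to[-1,1]$ and $\Lambda\in\F$, the upper limit as $n\to\infty$ of each of
\begin{gather}
\mathcal N(\zeta^n\one_{(a,b]},\chi^n\one_{(a,b]}),\label{c1}\\
\E\sup_{a\le t\le b}\Big|\int_t^b\big(\varphi(\widetilde x^n_s)-\langle\mu,\varphi\rangle\big)ds\Big|,\label{c2}\\
\int_a^b\big|\E\big[\one_\Lambda\big(\varphi(\widetilde x^n_t)-\langle\mu,\varphi\rangle\big)\big]\big|\,dt\label{c3}
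\end{gather}
is at most $Cr^{-1/2}$, where $C$ depends only on $\mu$ and $T$.
\end{lemma}

\pf \emph{Step 1: construction.} Choose $1$-periodic step functions $\mathbf a_1,\dots,\mathbf a_r:\R\to A$ which are independent, with law $\mu$, under Lebesgue measure on $[0,1)$. Let $\zeta_i$ and $\chi_i$ be the first two components of $\mathbf a_i$. Put $\delta=n^{-1/5}$ and
\[
\Xi^i_t=\frac1\delta\Big(\int_a^t\zeta_i(ns)\dW_s+\int_t^b\chi_i(ns)\dB_s\Big),\qquad
\widetilde x^n_t=\mathbf a_{\iota(\Xi_t)}(nt).
\]
On $[a,b]$, $\Xi^i$ is an It\^o process with characteristics $(0,\chi_i(nt)/\delta,\zeta_i(nt)/\delta)$. In particular $\widetilde x^n$ is adapted.

Let $\tau>0$ be the energy of $\mu$. Over one period, both $\zeta_i\cdot\zeta_j$ and $\chi_i\cdot\chi_j$ have mean $\tau$ if $i=j$, and mean $0$ otherwise. Hence $\Xi_t$ is a centered Gaussian vector with covariance $\delta^{-2}(\tau(b-a)I+O(1/n))$.

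\emph{Step 2: two averaging properties.} For fixed $t$, $\Lambda\in\F$ and bounded periodic Borel $u$,
\begin{equation}\label{mix}
\E[\one_\Lambda u(\Xi_t)]\to\PP(\Lambda)\int_{[0,1]^r}u .
\end{equation}
Indeed, the density of $\Xi_t$ modulo $\mathbb Z^r$ tends to $1$ uniformly, as its Fourier series shows. So it suffices to take $u(w)=\exp(2\pi\sqrt{-1}\,j\cdot w)$ with $j\ne0$. By density in $L^2(\Omega)$, we may replace $\one_\Lambda$ by $\exp(\sqrt{-1}\,\Upsilon)$, with $\Upsilon$ in the Gaussian space of $(W,B)$. The expectation is then $\exp(-\frac12\operatorname{Var}(2\pi j\cdot\Xi_t+\Upsilon))$, which tends to $0$.

Next, let $u$ be smooth and periodic, and let $c$ be bounded and $1$-periodic with mean zero. Then
\begin{equation}\label{avg}
\Big(\E\sup_{a\le t\le b}\Big|\int_t^bu(\Xi_s)\,c(ns)\,ds\Big|^2\Big)^{1/2}=O(\delta^{-1}n^{-1/2})=o(\delta).
\end{equation}
Indeed, on a complete period $[j/n,(j+1)/n]$ we may subtract $u(\Xi_{j/n})$ from $u(\Xi_s)$, and $\Xi_s-\Xi_{j/n}$ is $O(\delta^{-1}n^{-1/2})$ in $L^2(\Omega)$. The incomplete periods, at most two in number, contribute $O(1/n)$.

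\emph{Step 3: the bound for (\ref{c1}).} Apply (\ref{ito}) to $\delta\Phi(\Xi)$:
\begin{multline*}
\int_t^b\sum_i\partial_i\Phi(\Xi_s)\chi_i(ns)\dB_s-\int_t^b\sum_i\partial_i\Phi(\Xi_s)\zeta_i(ns)\dW_s\\
=\delta\Phi(\Xi_t)-\delta\Phi(\Xi_b)-\frac1{2\delta}\sum_{i,j}\int_t^b\partial_{ij}\Phi(\Xi_s)\,(\chi_i\cdot\chi_j-\zeta_i\cdot\zeta_j)(ns)\,ds .
\end{multline*}
Each function $\chi_i\cdot\chi_j-\zeta_i\cdot\zeta_j$ has mean zero. By (\ref{avg}), the right side tends to $0$ in $L^2(\Omega;C[a,b])$. On the other hand, (\ref{sw}) gives
\[
\zeta^n_t-\sum_i\partial_i\Phi(\Xi_t)\zeta_i(nt)=\frac1r\sum_i\zeta_i(nt)+\sum_i\varepsilon_i(\Xi_t)\zeta_i(nt).
\]
The squared norm on $(a,b]$ of the first term on the right tends to $(b-a)\tau/r$. The square of the second term is at most $r\max_A|\zeta|^2\sum_i\varepsilon_i(\Xi_t)^2$. By (\ref{mix}) and (\ref{sw}), its squared norm has upper limit at most $C/r$. The same holds for $\chi^n$, and the bound follows.

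\emph{Step 4: the bounds for (\ref{c2}) and (\ref{c3}).} Put $c_i=\varphi(\mathbf a_i)-\langle\mu,\varphi\rangle$. Then
\[
\varphi(\widetilde x^n_t)-\langle\mu,\varphi\rangle=\sum_i\one_{\{\iota(\Xi_t)=i\}}\,c_i(nt).
\]
Insert (\ref{sw}). By (\ref{avg}), the terms $1/r+\partial_i\Phi$ contribute $o(1)$ to (\ref{c2}). The terms $\varepsilon_i$ are estimated as in Step 3. Finally, by (\ref{mix}), the quantity (\ref{c3}) tends to
\[
\PP(\Lambda)(b-a)\int_0^1\Big|\frac1r\sum_ic_i(s)\Big|\,ds\le Tr^{-1/2},
\]
because the $c_i$ are independent and centered, with variance at most $1$.\qed

\begin{theorem}\label{osc}
Let $\nu$ be a Young measure on $K$. Let $\zeta(t,\omega,x)\in\R^d$ and $\chi(t,\omega,x)\in\R^k$ be adapted $L^2$-integrands with $\langle\nu_t,\zeta\rangle=0$ and $\langle\nu_t,\chi\rangle=0$ a.e. There is a sequence $x^n\Rightarrow\nu$ with $\mathcal N(\zeta(x^n),\chi(x^n))\to0$ if and only if
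\begin{equation}\label{bal}
\langle\nu_t,|\zeta|^2\rangle=\langle\nu_t,|\chi|^2\rangle\quad\text{a.e.}
\end{equation}
\end{theorem}

\pf Suppose that the sequence exists, and let $(y^n,z^n)$ solve $y_t=\int_t^T\chi(x^n)\dB-\int_t^Tz\dW$. Lemma \ref{stab}, applied to the pair $(0,\zeta(x^n))$, gives $\|y^n\|_*+\|z^n-\zeta(x^n)\|\to0$. By (\ref{ito}),
\[
\int_t^T\big(|\chi(x^n)|^2-|z^n|^2\big)ds=|y^n_t|^2-2\int_t^Ty^n\chi(x^n)\dB+2\int_t^Ty^nz^n\dW .
\]
The right side tends to $0$ in $L^1(\Omega)$, by the Burkholder--Davis--Gundy inequality. By Lemma \ref{young}(a), the left side tends to $\int_t^T\langle\nu_s,|\chi|^2-|\zeta|^2\rangle ds$. As $t$ is arbitrary, (\ref{bal}) follows.

For the converse, call a Young measure $\widetilde\nu$ on $\widetilde K$ \emph{attainable} if it is generated by a sequence $(\zeta^n,\chi^n,x^n)$ with $\mathcal N(\zeta^n,\chi^n)\to0$. The attainable measures form a $\rho$-closed set. We show that every $\widetilde\nu$ with balanced values is attainable.

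First let $\widetilde\nu$ be simple, with finitely many values, each as in Lemma \ref{cell}. Then $(0,T]\times\Omega$ is partitioned into finitely many sets $(a,b]\times\Lambda$, with $\Lambda\in\F_{a,b}$, on which $\widetilde\nu$ is constant. On each of them use the processes of Lemma \ref{cell}. The factor $\one_\Lambda$ can be taken out of both stochastic integrals over $(a,b]$. Thus
\[
\limsup_n\big[\rho(\widetilde x^n,\widetilde\nu)+\mathcal N(\zeta^n,\chi^n)\big]\le C(\widetilde\nu)\,r^{-1/2}.
\]
Since $r$ is arbitrary, $\widetilde\nu$ is attainable.

The measures of Lemma \ref{cell} are dense among the balanced measures for the Wasserstein distance $\mathcal W_2$. Indeed, one can approximate by a finitely supported measure under which $\zeta$ and $\chi$ are nonconstant, recenter, and rescale $\zeta$. The rescaling moves the measure by at most the difference of the two standard deviations. Hence any $\widetilde\nu$ with balanced values is a limit, in $L^2(dt\otimes\PP;\mathcal W_2)$, of adapted processes with finitely many such values. Approximating their level sets, we can take these processes simple. This convergence implies $\rho$-convergence, so $\widetilde\nu$ is attainable.

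Finally, let $\widetilde\nu$ be the image of $\nu$ under $x\mapsto(\zeta(x),\chi(x),x)$. It has balanced values by (\ref{bal}), so it is generated by some $(\zeta^n,\chi^n,x^n)$ with $\mathcal N(\zeta^n,\chi^n)\to0$. Lemma \ref{young} gives $x^n\Rightarrow\nu$ and $\|\zeta^n-\zeta(x^n)\|+\|\chi^n-\chi(x^n)\|\to0$.\qed

\section{Relaxation of controlled MF-BDSDEs}\label{sec4}

We now return to (\ref{state}). Let $U\subset\R^m$ be a nonempty Borel set, and let $\mathcal U$ be the set of $U$-valued processes in $M^2$. Write $x=(y,z,v)\in\R\times\R^d\times U$, and let $\nabla$ denote the gradient in $(y,z,y',z')$. The following is assumed from now on.

\begin{enumerate}\item[(H)]
\begin{enumerate}
\item[(i)] $\xi\in L^2(\F_T;\R)$. The functions $f,\ell$ (real) and $g$ ($\R^k$-valued) of $(t,\omega,\omega',x,x')$ are measurable, and $\F_t\otimes\F_t$-measurable in $(\omega,\omega')$. The real function $h(\omega,\omega',y,y')$ is $\F_0\otimes\F_0$-measurable in $(\omega,\omega')$. All four functions and their gradients $\nabla$ exist and are continuous in $(x,x')$.
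\item[(ii)] There are nonnegative $\psi\in M^2$ and $\psi^0\in L^2(\F_0)$ such that, with $\Gamma=\psi_t+\psi_t'+|x|+|x'|$ and $\Gamma_0=\psi^0+\psi^{0\prime}+|y|+|y'|$,
\begin{gather*}
|\nabla f|\le C,\qquad|f|+|g|+|\nabla\ell|\le C\Gamma,\qquad|\ell|\le C\Gamma^2,\\
|\nabla h|\le C\Gamma_0,\qquad|h|\le C\Gamma_0^2 .
\end{gather*}
\item[(iii)] There are $\alpha_1,\alpha_2\ge0$ with $\alpha=\alpha_1+\alpha_2<1$ such that, for fixed $(v,v')$,
\[
|\Delta g|^2\le C(|\Delta y|^2+|\Delta y'|^2)+\alpha_1|\Delta z|^2+\alpha_2|\Delta z'|^2 .
\]
\end{enumerate}
\end{enumerate}
By Lemma \ref{stab}, equation (\ref{state}) has a unique solution $(Y^v,Z^v)$ for each $v\in\mathcal U$.

In the rest of this section $U$ is closed. Let $Y\in S^2$, and let $\nu$ be a Young measure on $\R^d\times U$. For $\phi=f,g,\ell$ put
\[
\phi^{Y,\nu}_t(z,v)=\E'\int\phi(t,Y_t,z,v,Y'_t,z',v')\,\nu'_t(dz',dv').
\]
Write $\sd_{\nu_t}(\phi)=\langle\nu_t,|\phi-\langle\nu_t,\phi\rangle|^2\rangle^{1/2}$. We call $(Y,\nu)$ a \emph{relaxed trajectory} if
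\begin{gather}
Y_t=\xi+\int_t^T\langle\nu_s,f^{Y,\nu}_s\rangle\,ds+\int_t^T\langle\nu_s,g^{Y,\nu}_s\rangle\dB_s-\int_t^T\langle\nu_s,z\rangle\dW_s,\label{req}\\
\sd_{\nu_t}(z)=\sd_{\nu_t}(g^{Y,\nu}_t)\quad\text{a.e.}\label{rbal}
\end{gather}
For an arbitrary pair $(Y,\nu)$, let $R$ be the left side of (\ref{req}) minus the right side, and put
\begin{align*}
\err(Y,\nu)&=\|R\|_*+\|\sd_\nu(z)-\sd_\nu(g^{Y,\nu})\|,\\
J(Y,\nu)&=\E\int_0^T\langle\nu_t,\ell^{Y,\nu}_t\rangle\,dt+\E\E'h(Y_0,Y_0').
\end{align*}
By (H)(ii), $J(Y,\delta_{(z,v)})$ is Lipschitz in $(Y,z)\in S^2\times M^2$, uniformly on bounded sets of $(Y,z,v)$. By Lemma \ref{young},
\begin{equation}\label{jconv}
(z^n,v^n)\Rightarrow\nu\quad\text{implies}\quad J(Y,\delta_{(z^n,v^n)})\to J(Y,\nu).
\end{equation}

\begin{lemma}\label{real}
For every pair $(Y,\nu)$ there is a sequence $(z^n,v^n)\Rightarrow\nu$ such that
\[
\limsup_n\big(\|Y^{v^n}-Y\|_*+\|Z^{v^n}-z^n\|\big)\le C\err(Y,\nu).
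\]
The constant $C$ does not depend on $(Y,\nu)$.
\end{lemma}

\pf Let $\bar z,\bar g$ be the means, and $s_1,s_2$ the standard deviations, of $z$ and $g^{Y,\nu}$ under $\nu$. With $0/0=0$, put
\[
\zeta=\frac{s_1\wedge s_2}{s_1}(z-\bar z),\qquad\chi=\frac{s_1\wedge s_2}{s_2}(g^{Y,\nu}-\bar g).
\]
These integrands satisfy (\ref{bal}), and
\begin{equation}\label{shr}
\big\langle\nu,\,|z-\bar z-\zeta|^2+|g^{Y,\nu}-\bar g-\chi|^2\big\rangle=(s_1-s_2)^2 .
\end{equation}
Let $(z^n,v^n)$ be given by Theorem \ref{osc}, and let $R^n$ be the residual of $(Y,z^n)$ in (\ref{state}) with the control $v^n$. By Lemma \ref{young}(b), the coefficients in $R^n$ differ from $f^{Y,\nu}(z^n,v^n)$ and $g^{Y,\nu}(z^n,v^n)$ by $o(1)$ in $M^2$. Using Lemma \ref{young}(a) for the drift, we obtain
\[
\|R^n-R\|_*\le\mathcal N\big(z^n-\bar z,\ g^{Y,\nu}(z^n,v^n)-\bar g\big)+o(1).
\]
By Theorem \ref{osc}, (\ref{shr}) and Lemma \ref{young}(a), the right side has upper limit at most $C\|s_1-s_2\|$. Now apply Lemma \ref{stab}.\qed

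\begin{theorem}[Relaxation]\label{relax}
Suppose that (H) holds and $U$ is closed. A pair $(Y,\nu)$ is a relaxed trajectory if and only if there are $v^n\in\mathcal U$ such that
\[
\|Y^{v^n}-Y\|_*\to0,\qquad(Z^{v^n},v^n)\Rightarrow\nu .
\]
In that case $J(v^n)\to J(Y,\nu)$. In particular, the infimum of $J$ over relaxed trajectories equals $\inf_{\mathcal U}J$.
\end{theorem}

\pf For a relaxed trajectory, $\err(Y,\nu)=0$, and Lemma \ref{real} gives the controls.

Conversely, let such controls be given, and put $Z^n=Z^{v^n}$. By the Lipschitz property in $(y,y')$ and Lemma \ref{young}(b), the coefficients in (\ref{state}) differ from $f^{Y,\nu}(Z^n,v^n)$ and $g^{Y,\nu}(Z^n,v^n)$ by $o(1)$ in $M^2$. By Lemma \ref{young}(a), the drift integrals converge in $\|\cdot\|_*$. By the same lemma, $Z^n$ and $g^{Y,\nu}(Z^n,v^n)$ converge weakly in $M^2$ to their means $\bar z$ and $\bar g$. Stochastic integration is weakly continuous, so (\ref{req}) holds. Subtracting (\ref{req}) from (\ref{state}) now gives
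\[
\mathcal N\big(Z^n-\bar z,\ g^{Y,\nu}(Z^n,v^n)-\bar g\big)\to0,
\]
and Theorem \ref{osc} yields (\ref{rbal}). The costs converge by (\ref{jconv}) and the Lipschitz property of $J$.\qed

Relation (\ref{rbal}) can always be met by letting $Z$ be very large on a very small set. This gives a density theorem of Filippov--Wa\.zewski type, in which the noise coefficient is simply averaged.

\begin{corollary}\label{waz}
Suppose that (H) holds and $U$ is closed. Let $\mu$ be a Young measure on $U$, and let $(Y,Z)$ solve (\ref{req}) with $\nu=\delta_Z\otimes\mu$. There are $v^n\in\mathcal U$ such that $\|Y^{v^n}-Y\|_*\to0$, while $Z^{v^n}$ is bounded in $M^2$ and tends to $Z$ in $L^1(dt\otimes\PP)$. If $\partial_z\ell$ and $\partial_{z'}\ell$ are bounded, then also $J(v^n)\to J(Y,\nu)$.
\end{corollary}

\pf The pair $(Y,Z)$ exists by Lemma \ref{stab}. Fix a unit vector $e\in\R^d$. For $0<\varepsilon<(1-\alpha)/2$ and $\lambda\ge0$, consider
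\[
\nu^\varepsilon=\big((1-\varepsilon)\delta_Z+\varepsilon\delta_{Z+\lambda e}\big)\otimes\mu .
\]
Under this measure, $z$ has standard deviation $\sqrt{\varepsilon(1-\varepsilon)}\,\lambda$. That of $g^{Y,\nu}$ is continuous in $\lambda$, and is at most $s+\sqrt{\alpha\varepsilon}\,\lambda$, where $s=\sd_\nu(g^{Y,\nu})\in M^2$. Let $\lambda_t(\omega)$ be the smallest $\lambda$ at which the two agree. This process is adapted, and $\lambda\le Cs/\sqrt\varepsilon$.

Thus $\|\varepsilon\lambda\|=O(\sqrt\varepsilon)$, and the second moments of $\nu^\varepsilon$ stay bounded. Since $f$ and $g$ are Lipschitz in $(z,z')$, we get $\err(Y,\nu^\varepsilon)=O(\sqrt\varepsilon)$. Also $\E\int_0^T\langle\nu_t^\varepsilon,|z-Z_t|\rangle dt=O(\sqrt\varepsilon)$. Under the extra assumption on $\ell$, we have $J(Y,\nu^\varepsilon)-J(Y,\nu)=O(\sqrt\varepsilon)$ as well. Apply Lemma \ref{real}, Lemma \ref{young}(a) and (\ref{jconv}) to $\nu^\varepsilon$, and choose a diagonal sequence as $\varepsilon\to0$.\qed

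\section{A global maximum principle for MF-BDSDEs}\label{sec5}

In this section $U$ is any nonempty Borel set. Fix $\widehat u\in\mathcal U$, and let $\widehat X=(\widehat Y,\widehat Z,\widehat u)$ be the corresponding triple. We call $\widehat u$ \emph{stationary} if, for every $\varepsilon>0$,
\[
J(v)\ge J(\widehat u)-\varepsilon\|Y^v-\widehat Y\|_*
\]
for all $v\in\mathcal U$ with $\|v-\widehat u\|$ small enough. Every optimal control is stationary, and so is every local minimizer in $M^2$.

For a pair $(p,q)$ with values in $\R\times\R^k$, define
\begin{align*}
H(t,\omega,\omega',x,x')&=p_t(\omega)f+q_t(\omega)\cdot g+\ell,\\
\HH_t(x)(\omega)&=\int_\Omega\big[H(t,\omega,\omega',x,\widehat X_t(\omega'))+H(t,\omega',\omega,\widehat X_t(\omega'),x)\big]\PP(d\omega'),\\
\mathfrak h(y)(\omega)&=\int_\Omega\big[h(\omega,\omega',y,\widehat Y_0(\omega'))+h(\omega',\omega,\widehat Y_0(\omega'),y)\big]\PP(d\omega').
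\end{align*}
In this notation the adjoint equation of \cite{WZS} is
\begin{equation}\label{adj}
p_t=\partial_y\mathfrak h(\widehat Y_0)+\int_0^t\partial_y\HH_s(\widehat X_s)\,ds+\int_0^t\partial_z\HH_s(\widehat X_s)\dW_s-\int_0^tq_s\dB_s .
\end{equation}
The process $q$ enters $\partial_z\HH_t(\widehat X_t)$ through the $L^2(\Omega)$-adjoint of the map $\zeta\mapsto\E'[\partial_zg\,\zeta+\partial_{z'}g\,\zeta']$. By (H)(iii), this map has norm at most $\sqrt\alpha$. After reversing time, Lemma \ref{stab} applies with $(1+\alpha)/2$ in place of $\alpha$. So (\ref{adj}) has a unique solution $(p,q)\in S^2\times M^2$, which we use from now on.

Put $G_t(z,v)=\E'g(t,\widehat Y_t,z,v,\widehat X'_t)$, and
\begin{align}
\EE_t(z,v)&=\HH_t(\widehat Y_t,z,v)-\HH_t(\widehat X_t)-\partial_z\HH_t(\widehat X_t)\cdot(z-\widehat Z_t),\label{exc}\\
D_t(z,v)&=|G_t(z,v)-G_t(\widehat Z_t,\widehat u_t)|^2-|z-\widehat Z_t|^2 .\label{def}
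\end{align}
Thus $\EE$ is a Weierstrass excess function. We also need its two-variable version
\[
\mathcal R_t(x,x')=H(t,x,x')-H(t,\widehat X_t,\widehat X'_t)-\nabla H(t,\widehat X_t,\widehat X'_t)\cdot(y-\widehat Y_t,\,z-\widehat Z_t,\,y'-\widehat Y'_t,\,z'-\widehat Z'_t).
\]

\begin{lemma}\label{expand}
Let $u^n\in\mathcal U$ and $z^n\in M^2$. Suppose that $\widetilde X^n=(\widehat Y,z^n,u^n)\to\widehat X$ in $M^2$, and that
$\delta_n=\|Y^{u^n}-\widehat Y\|_*+\|Z^{u^n}-z^n\|\to0$. Then
\[
J(u^n)-J(\widehat u)=\E\E'\int_0^T\mathcal R_t(\widetilde X^n_t,\widetilde X^{n\prime}_t)\,dt+o(\delta_n).
\]
\end{lemma}

\pf Let $X^n=(Y^{u^n},Z^{u^n},u^n)$, and let $\Delta$ denote the difference between the values at $X^n$ and at $\widehat X$. Formula (\ref{ito}) for $p\,\Delta Y$ gives
\[
\E[p_0\Delta Y_0]=\E\int_0^T\big[p\,\E'\Delta f+q\cdot\E'\Delta g-\partial_y\HH(\widehat X)\Delta Y-\partial_z\HH(\widehat X)\cdot\Delta Z\big]dt .
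\]
By (H), $\E\E'\Delta h=\E[p_0\Delta Y_0]+o(\delta_n)$. Exchanging $\omega$ and $\omega'$ in the second half of $\HH$, we obtain
\[
J(u^n)-J(\widehat u)=\E\E'\int_0^T\mathcal R_t(X^n_t,X^{n\prime}_t)\,dt+o(\delta_n).
\]
The triples $X^n$ and $\widetilde X^n$ have the same control. Put $X^{n,s}=sX^n+(1-s)\widetilde X^n$. Replacing $X^n$ by $\widetilde X^n$ changes the integral by at most
\[
C\delta_n\sup_{0\le s\le1}\big\|\nabla H(X^{n,s},X^{n,s\,\prime})-\nabla H(\widehat X,\widehat X')\big\|_{L^2(dt\otimes\PP\otimes\PP)} .
\]
This is $o(\delta_n)$. Indeed, $\nabla H$ is continuous, $|\nabla H|\le C(|p|+|q|+\Gamma)$, and $X^{n,s}\to\widehat X$ in $M^2$ uniformly in $s$.\qed

\begin{lemma}\label{vi}
Let $\widehat u$ be stationary. For $i=1,2$, let $z^i\in M^2$, $v^i\in\mathcal U$, and let $\lambda^i$ be adapted with values in $[0,1]$. If
\begin{equation}\label{con}
\sum_{i=1}^2\lambda^i_tD_t(z^i_t,v^i_t)=0\quad\text{a.e.},
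\end{equation}
then $\mathcal I:=\E\int_0^T\sum_{i=1}^2\lambda^i_t\EE_t(z^i_t,v^i_t)\,dt\ge0$.
\end{lemma}

\pf Put $(z^0,v^0)=(\widehat Z,\widehat u)$. Consider the auxiliary problem with control domain $\{0,1,2\}$, in which action $i$ at $(t,\omega)$ means the use of $v^i_t(\omega)$. Its coefficients satisfy (H), with a larger $\psi$, so Section \ref{sec4} applies to it. For $0\le\theta\le1/2$ let
\[
\nu^\theta=\big(1-\theta\lambda^1-\theta\lambda^2\big)\delta_{(z^0,0)}+\theta\lambda^1\delta_{(z^1,1)}+\theta\lambda^2\delta_{(z^2,2)} .
\]

We claim that $\err(\widehat Y,\nu^\theta)=O(\theta)$. For $\phi=f,g$, the process $\phi^{\widehat Y,\nu^\theta}(z^i,i)$ is affine in $\theta$, with coefficients in $M^2$. Since $(\widehat Y,\nu^0)$ solves (\ref{req}), the residual is $O(\theta)$. For the same reason, replacing the values $g^{\widehat Y,\nu^\theta}(z^i,i)$ by $G(z^i,v^i)$ changes their standard deviation by $O(\theta)$ in $M^2$. By (\ref{con}), the variables $z-\widehat Z$ and $G-G(\widehat Z,\widehat u)$ have the same second moment under $\nu^\theta$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, their standard deviations differ by at most the sum of the norms of their means. These means are $O(\theta)$ in $M^2$, and the claim follows.

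For fixed $\theta>0$, let $(\widetilde z^n,i^n)\Rightarrow\nu^\theta$ be given by Lemma \ref{real}. Put $u^n_t=v_t^{i^n_t}$, so that $u^n\in\mathcal U$, and put $\widetilde X^n=(\widehat Y,\widetilde z^n,u^n)$. Then
\[
\limsup_n\big(\|Y^{u^n}-\widehat Y\|_*+\|Z^{u^n}-\widetilde z^n\|\big)=O(\theta).
\]
By Lemma \ref{young}, $\lim_n\|\widetilde X^n-\widehat X\|^2=O(\theta)$, and $\E\E'\int_0^T\mathcal R(\widetilde X^n,\widetilde X^{n\prime})\,dt$ converges to the integral of $\mathcal R$ against $\nu^\theta\otimes\nu^{\theta\prime}$. Put $X^i=(\widehat Y,z^i,v^i)$. As $\mathcal R(\widehat X,\widehat X')=0$, that integral equals
\[
\theta\,\E\E'\int_0^T\sum_{i=1}^2\big[\lambda^i\mathcal R(X^i,\widehat X')+\lambda^{i\prime}\mathcal R(\widehat X,X^{i\prime})\big]dt+O(\theta^2)=\theta\mathcal I+O(\theta^2).
\]
For each $\theta$ choose $n$ large, and call the resulting control $u^\theta$. As $\theta\to0$, we have $u^\theta\to\widehat u$ in $M^2$ and $\|Y^{u^\theta}-\widehat Y\|_*=O(\theta)$. Lemma \ref{expand} gives $J(u^\theta)-J(\widehat u)=\theta\mathcal I+o(\theta)$. Stationarity forces $\mathcal I\ge0$.\qed

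We now define the multiplier:
\begin{equation}\label{P}
P_t=\inf\Big\{\frac{2\,\EE_t(z,v)}{|D_t(z,v)|}:\ (z,v)\in\R^d\times U,\ D_t(z,v)<0\Big\}.
\end{equation}
The set is nonempty, because
\begin{equation}\label{neg}
D_t(z,\widehat u_t)\le-(1-\alpha)|z-\widehat Z_t|^2 .
\end{equation}
By continuity, the infimum can be taken over a countable dense set. So $P$ is adapted, with values in $[-\infty,\infty)$. We use the convention $(-\infty)\cdot0=0$.

\begin{theorem}[Global maximum principle]\label{mp}
Suppose that (H) holds and $U$ is a nonempty Borel set. Let $\widehat u$ be optimal, or merely stationary. Then, for a.e.\ $(t,\omega)$,
\begin{equation}\label{MP}
\EE_t(z,v)+\tfrac12P_t\,D_t(z,v)\ge0\qquad\text{for all }z\in\R^d,\ v\in U .
\end{equation}
Moreover, $P_t$ is finite a.e.\ on the set where $v\mapsto G_t(\widehat Z_t,v)$ is not constant.
\end{theorem}

\pf Consider the points $(t,\omega,(z^i,v^i,\lambda^i)_{i=1,2})$, with $\lambda^i\in[0,1]$, at which
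\[
\sum_i\lambda^iD_t(z^i,v^i)=0,\qquad\sum_i\lambda^i\EE_t(z^i,v^i)<0 .
\]
They form a set which is measurable for the product of $\mathcal A$ and the Borel $\sigma$-field. By the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, its projection on $[0,T]\times\Omega$ belongs to the completion of $\mathcal A$ and carries a selection measurable for that completion. Suppose that the projection has positive measure. Keep the selection on an $\mathcal A$-measurable subset of positive measure where it is bounded and $\mathcal A$-measurable, and put $(z^i,v^i,\lambda^i)=(\widehat Z,\widehat u,0)$ elsewhere. This contradicts Lemma \ref{vi}.

Hence, for a.e.\ $(t,\omega)$, we have $\EE_t\ge0$ on $\{D_t=0\}$, and
\[
\frac{\EE_t(z^1,v^1)}{D_t(z^1,v^1)}+\frac{\EE_t(z^2,v^2)}{|D_t(z^2,v^2)|}\ge0\qquad\text{whenever }D_t(z^1,v^1)>0>D_t(z^2,v^2).
\]
The first fact is (\ref{MP}) on $\{D_t=0\}$. On $\{D_t<0\}$, (\ref{MP}) holds by (\ref{P}). Taking the infimum over $(z^2,v^2)$ in the second fact gives $P_t\ge-2\EE_t/D_t$ on $\{D_t>0\}$. This proves (\ref{MP}) there. It also shows that $P_t$ is finite as soon as $D_t(\widehat Z_t,v)>0$ for some $v$.\qed

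\begin{corollary}\label{pont}
Under the assumptions of Theorem \ref{mp}, the following hold a.e., for all $v\in U$.
\begin{enumerate}
\item[(i)] If $\partial_z\ell$ and $\partial_{z'}\ell$ are bounded, then
\[
\HH_t(\widehat Y_t,\widehat Z_t,v)\ge\HH_t(\widehat Y_t,\widehat Z_t,\widehat u_t).
\]
\item[(ii)] Wherever $z\mapsto\HH_t(\widehat Y_t,z,\widehat u_t)$ is twice differentiable at $\widehat Z_t$,
\[
\HH_t(\widehat Y_t,\widehat Z_t,v)-\HH_t(\widehat X_t)+\tfrac12\Pi_t\,|G_t(\widehat Z_t,v)-G_t(\widehat Z_t,\widehat u_t)|^2\ge0,
\]
where
\[
\Pi_t=\min_{|e|=1}\frac{e\cdot\partial_{zz}\HH_t(\widehat X_t)e}{1-|\partial_zG_t(\widehat Z_t,\widehat u_t)e|^2}.
\]
\end{enumerate}
\end{corollary}

\pf In case (i), $\EE_t(z,\widehat u_t)$ grows at most linearly in $z$. Letting $|z|\to\infty$ in (\ref{P}) and using (\ref{neg}), we get $P_t\le0$. In case (ii), take $(z,v)=(\widehat Z_t+\varepsilon e,\widehat u_t)$ in (\ref{P}) and let $\varepsilon\to0$. This gives $P_t\le\Pi_t$. In both cases, put $z=\widehat Z_t$ in (\ref{MP}).\qed

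\begin{remark}\rm
Suppose that $U$ is convex and the data are also differentiable in $(v,v')$, as in \cite{WZS}. Along $\widehat u_t+\varepsilon(v-\widehat u_t)$ we have $D_t(\widehat Z_t,\cdot)=O(\varepsilon^2)$. So (\ref{MP}) gives $\partial_v\HH_t(\widehat X_t)\cdot(v-\widehat u_t)\ge0$, which is Theorem 5.1 of \cite{WZS}.
\end{remark}

\begin{remark}\rm
It matters that controls may depend on both noises. If neither the data nor the controls depend on $W$, then $Z=0$ and (\ref{state}) is a time-reversed SDE, for which Peng's second-order term cannot be dropped. Dependence on $W$ allows the forward integral to absorb the fluctuation created in the backward one.
\end{remark}

The next theorem is a converse for regular multipliers.

\begin{theorem}\label{conv}
Suppose that (H) holds and that $f,g,\ell$ do not depend on $(z',v')$. Suppose that (\ref{MP}) holds with $P$ replaced by a bounded It\^o process $\widetilde P$ with bounded characteristics. Then $\widehat u$ is stationary.
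\end{theorem}

\pf Let $v\to\widehat u$ in $M^2$. Let $(\Delta f,\Delta g,\Delta Z)$ be the characteristics of $\Delta Y=Y^v-\widehat Y$, and put $\delta=\|\Delta Y\|_*$. By (H) and Lemma \ref{stab}, $\delta\to0$ and the characteristics tend to $0$ in $M^2$. For $\widetilde X=(\widehat Y,Z^v,v)$, our assumption gives $\E'\mathcal R(\widetilde X,\widetilde X')=\EE(Z^v,v)$. Hence Lemma \ref{expand} yields
\[
J(v)-J(\widehat u)\ge-\tfrac12\,\E\int_0^T\widetilde P\,D(Z^v,v)\,dt+o(\delta).
\]
Since $\|G(Z^v,v)-G(\widehat Z,\widehat u)-\Delta g\|\le C\delta$, we may replace $D(Z^v,v)$ by $|\Delta g|^2-|\Delta Z|^2$, with an error $o(\delta)$. Let $(\beta,\gamma,\eta)$ be the characteristics of $\widetilde P$. By (\ref{ito}),
\begin{multline*}
\E\int_0^T\widetilde P\big(|\Delta g|^2-|\Delta Z|^2\big)dt=\E\big[\widetilde P_0|\Delta Y_0|^2\big]\\
-\E\int_0^T\Delta Y\big(\beta\,\Delta Y+2\widetilde P\Delta f+2\gamma\cdot\Delta g-2\eta\cdot\Delta Z\big)dt ,
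\end{multline*}
and the right side is $o(\delta)$.\qed

\begin{remark}\rm
Like the classical Weierstrass condition, (\ref{MP}) contains no test involving second derivatives in $y$, and it does not imply optimality in general. For instance, let $k=1$, $U=\{0,1\}$, $\xi=f=\ell=0$, $g=v$ and $h=-y^2$. Then $\widehat u=0$ is stationary but not optimal.
\end{remark}

\section{A mean-field backward LQ problem with two actions}\label{sec6}

We apply the results to an LQ problem of the kind considered in \cite[Section 6]{WZS}, now with $U=\{-1,1\}$. Let $d=k=1$, and let $f$ be linear in $(x,x')$ with constant coefficients. Let
\begin{gather*}
g=by+\sigma z+v+\bar by'+\bar\sigma z'+\bar cv',\qquad|\sigma|+|\bar\sigma|<1,\\
J(v)=\tfrac12\,\E\Big[\int_0^T(MY_t^2+NZ_t^2)\,dt+QY_0^2\Big],
\end{gather*}
with constants $M,N,Q\ge0$. Then (H) holds, and $J$ is also defined for controls with values in $[-1,1]$. Put $c_\sigma=(1+|\sigma|)^{-1}$, and choose $\epsilon\in\{-1,1\}$ with $\epsilon\sigma=|\sigma|$.

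\begin{theorem}\label{lq}
For this problem,
\begin{equation}\label{val}
\inf_{|v|=1}J(v)=\inf_{|u|\le1}\Big\{J(u)+\frac{N}{2(1+|\sigma|)^2}\,\E\int_0^T(1-u_t^2)\,dt\Big\}.
\end{equation}
In general, the factor $(1+|\sigma|)^{-2}$ cannot be replaced by a smaller one.
\end{theorem}

\pf The added term vanishes when $|u|=1$, so the right side is at most the left side. For the reverse inequality, fix $u$. Let $\nu_t$ be the law of
$(Z^u_t-\epsilon c_\sigma(V-u_t),\,V)$, where $V=\pm1$ has mean $u_t$. By linearity, $(Y^u,\nu)$ solves (\ref{req}). The centered part of $g^{Y^u,\nu}$ is $(1-|\sigma|c_\sigma)(V-u_t)=c_\sigma(V-u_t)$, so (\ref{rbal}) holds. The relaxed cost $J(Y^u,\nu)$ is the expression in braces. Theorem \ref{relax} now gives (\ref{val}).

For the last assertion, consider the equation
\begin{equation}\label{toy}
Y_t=\int_t^T(\sigma Z_s+v_s)\dB_s-\int_t^TZ_s\dW_s .
\end{equation}
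Here $\E Y_0^2=\E\int_0^T((\sigma Z+v)^2-Z^2)\,dt$, which can be rewritten as
\begin{equation}\label{sq}
\|Z\|^2+c_\sigma\E Y_0^2=c_\sigma^2\|v\|^2+|\sigma|\,\|Z+\epsilon c_\sigma v\|^2 .
\end{equation}
For $M=0$ and $N=Q=1$, it follows that $J(v)\ge c_\sigma^2T/2$ whenever $|v|=1$. With a smaller factor in (\ref{val}), the choice $u=0$ would give a smaller value.\qed

In this last case the value is exactly $T/(2(1+|\sigma|)^2)$, whereas averaging the coefficients over $\frac12(\delta_{-1}+\delta_1)$ gives cost $0$. So the assumption on $\ell$ in Corollary \ref{waz} cannot be omitted. We close with two examples concerning Theorem \ref{mp}.

\begin{example}\rm
Take the equation (\ref{toy}), with $U=\{0,1\}$, $\widehat u=0$ and
\[
J(v)=\tfrac12\big(\|Z\|^2-c\|v\|^2+\E Y_0^2\big),\qquad c>0 .
\]
Then $p=q=0$, $\EE=\frac12(z^2-cv^2)$ and $D=(\sigma z+v)^2-z^2$. Since $D(-\epsilon c_\sigma,1)=0$, condition (\ref{MP}) requires $c\le c_\sigma^2$. By (\ref{sq}), this inequality implies that $\widehat u$ is optimal. Here, therefore, (\ref{MP}) is necessary and sufficient for optimality. The Hamiltonian $-cv^2/2$ is not minimal at $\widehat u$, so the assumption in Corollary \ref{pont}(i) cannot be omitted.

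Now consider a spike $v=\one_\Lambda\one_{(a,b]}$, with $\Lambda\in\F_{a,b}$ and $\PP(\Lambda)>0$. Then $Z=0$ on $[a,T]$ and $Y_a=\one_\Lambda(B_b-B_a)$. Hence $\E Y_0^2+(1-\sigma^2)\|Z\|^2=\|v\|^2$, and $2J(v)\ge(1-c)\|v\|^2$. If $\sigma\ne0$ and $c_\sigma^2<c<1$, every such spike strictly increases the cost, although $\widehat u$ is not optimal. So (\ref{MP}) is not a consequence of optimality against spike variations.
\end{example}

\begin{example}\rm
The principle does not carry over to vector states with a matrix multiplier. Let $d=k=2$, $Y\in\R^2$, $Z\in\R^{2\times2}$, $U=\{0,1\}$, and
\[
Y_t=\int_t^Tv_s\dB_s-\int_t^TZ_s\dW_s,\qquad J(v)=\E\int_0^T\det Z_t\,dt .
\]
We claim that $J(v)=0$ for every real $v\in M^2$. The map $v\mapsto Z$ is linear and bounded. So it suffices to take a finite sum $v=\sum_jA_j\beta_j\one_{(a_j,b_j]}$, where $A_j$ is a bounded functional of $W$ before $a_j$, and $\beta_j$ is a bounded functional of the increments of $B$ after $b_j$. Write $A_j=\E A_j+\int_0^T\eta^j\dW$, with $\eta^j=0$ after $a_j$. The $i$-th row of $Z_t$ is then
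\[
\sum_j\beta_j(B^i_{b_j}-B^i_{a_j})\,\eta^j_t .
\]
Backward integrals with respect to $B^1$ and $B^2$ are orthogonal, and $W$ is independent of $B$. Hence $\E\det Z_t=0$, which proves the claim.

Thus $\widehat u=0$ is optimal, with $p=q=0$. The matrix analogue of (\ref{MP}) would be
\[
\det z+\tfrac12\operatorname{tr}\big[P_t(v^2I-zz^\top)\big]\ge0 .
\]
At $v=1$ and $z=\operatorname{diag}(1,-1)$, the left side equals $-1$ for every matrix $P_t$.
\end{example}

\end{document}
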